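\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\bb}{{\bf b}}
\newcommand{\be}{{\bf e}}
\newcommand{\bg}{{\bf g}}
\newcommand{\bh}{{\bf h}}
\newcommand{\bu}{{\bf u}}
\newcommand{\bv}{{\bf v}}
\newcommand{\bw}{{\bf w}}
\newcommand{\bx}{{\bf x}}
\newcommand{\by}{{\bf y}}
\newcommand{\bz}{{\bf z}}
\newcommand{\bC}{{\bf C}}
\newcommand{\bI}{{\bf I}}
\newcommand{\bP}{{\bf P}}
\newcommand{\bX}{{\bf X}}
\newcommand{\AM}{{\mathcal A}}
\newcommand{\RB}{{\mathbb R}}
\newcommand{\EB}{{\mathbb E}}
\newcommand{\sgn}{\mathrm{sgn}}

\title{Sharp Conditions for the Oracle Property of\\ Kinetic Energy Plus Penalties}
\author{Claude}
\date{Autonomous unpublished manuscript}

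\begin{document}
\maketitle

\begin{abstract}
We determine when least squares with the kinetic energy plus (KEP) penalty has the oracle property. The design is deterministic, the number $p$ of features may far exceed the sample size $n$, and the minimization is unconstrained. For $r$-sparse coefficients and standardized features, it is enough that the smallest sparse eigenvalue of order $tr$ exceed an explicit number $\phi^*(t)\sim 4/(27t^3)$. No upper sparse eigenvalue is involved, and as $r\to\infty$ the number $\phi^*(t)$ is optimal for every $t>0$. The condition admits designs on which the usual restricted eigenvalue is zero and the lasso is inconsistent. The threshold of the penalty need only exceed $\sigma\sqrt{2\log p/n}$ by a fixed factor greater than one, and this constant is also optimal. Under these two requirements we give a necessary and sufficient condition on the coefficients. For fixed $p$ we find all tuning sequences that yield the oracle property. The underlying finite-sample theorem covers other concave penalties, including MCP.
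\end{abstract}

\noindent{\bf Keywords:} kinetic energy plus penalties, oracle property, sparse eigenvalues, sharp thresholds, random rounding

\section{Introduction}

Concave penalties are used in sparse regression to select variables without the shrinkage bias of the lasso. The usual benchmark is the oracle property of \citet{FanLi}: the estimator should find the true model and behave like least squares on that model.

\citet{KEP} introduced the kinetic energy plus (KEP) penalty, which is approximately linear near the origin and grows like a square root. They proved the oracle property of its global minimizer when the number $p$ of features is fixed, the Gram matrix has a positive definite limit, and the shape parameter has order $\sqrt n$. For such parameters the thresholding rule is discontinuous. For growing $p$ they considered only sign consistency, in a regime where the penalty approaches the lasso and under the irrepresentable condition of \citet{ZhaoYu}.

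Much is known about concave penalties in general. \citet{KnightFu} and \citet{HHM} studied bridge estimators for designs of full column rank, and \citet{FanLv} proved that a local minimizer with the oracle property exists when $p\gg n$. Results for specific local minimizers hold under two-sided sparse eigenvalue conditions \citep{MCP,WLZ}, or under restricted eigenvalue and restricted strong convexity conditions \citep{FXZ,LohWainwright,FengZhang}. These are conditions under which the lasso is already consistent. The theory of global minimizers of \citet{ZhangZhang} uses a restricted invertibility factor. For a penalty with finite slope at zero, this factor also vanishes once the design has a null vector inside the $\ell_1$ cone.

Weaker design conditions are known in several other settings. \citet{PanZhang}, extending \citet{FoucartLai}, bound the estimation error and model size of global minimizers under a sufficient condition on the ratio of the upper and lower sparse eigenvalues. Sharp two-sided isometry conditions for constrained $\ell_1$ and $\ell_q$ minimization are given by \citet{CaiZhang} and \citet{ZhangLi}. A lower sparse eigenvalue suffices for the $\ell_0$ penalty \citep{ZhangZhang}, and for hard thresholding restricted to sparse vectors \citep{ZFL}. \citet{LPASSO} treat the global minimizer of a log penalty whose weights come from a pilot estimator.

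In this paper we prove the oracle property of the KEP estimator under three conditions, and show that each is sharp. The first concerns the design. For standardized features it holds when the smallest sparse eigenvalue of order $tr$ exceeds an explicit number $\phi^*(t)$, where $r$ is the sparsity. Below $\phi^*(t)$ the estimator can fail for every tuning. We have $\phi^*(t)\sim4/(27t^3)$, whereas the lasso can fail at every level below $1/t$. The second condition is that the threshold of the penalty exceed the universal level by a fixed factor, however close to one. The third is an explicit condition on the coefficients, and it is necessary as well as sufficient. All three are compatible with a continuous thresholding rule. To our knowledge, neither the threshold $\phi^*$ nor an oracle theorem for this penalty beyond the $\ell_1$ cone was previously available.

It should be said where the tools come from. Random rounding is Maurey's empirical method. \citet{Oliveira} and \citet{LecueMendelson} used it to pass from lower sparse eigenvalues to the $\ell_1$ cone. We use independent sampling with unequal probabilities, which brings in the variational form of the $k$-support norm \citep{AFS} and gives the exact constant. Our noise bound is a form of the null consistency of \citet{ZhangZhang}, and the function appearing in it is the exact relaxation of $\ell_0$ studied by \citet{CEL0}. The comparison of cones follows \citet{GribonvalNielsen}. Our counterexamples add a large rank-one term to the projection matrices of \citet{DaviesGribonval}.

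Section~\ref{sec:problem} sets up the problem, and Section~\ref{sec:level} computes the threshold of the KEP function. Section~\ref{sec:sparse} contains the finite-sample results, which Section~\ref{sec:related} relates to the lasso and MCP. The main result, Theorem~\ref{thm:main}, is in Section~\ref{sec:asymp}, and Section~\ref{sec:conclusion} discusses its scope. The longer proofs are in the appendices.

\section{Problem Formulations}\label{sec:problem}

Let $\by=\bX\bb^*+\be$, where $\bX\in\RB^{n\times p}$ is deterministic and the errors $e_i$ are iid from a fixed distribution with mean $0$ and variance $\sigma^2>0$. Put $\bC=\bX^T\bX/n$ and $\|\bu\|_n=\|\bu\|_2/\sqrt n$. Throughout, we assume that
\[
C_{jj}\le1,\qquad j=1,\dots,p.
\]
Let $\AM=\{1,\dots,r\}$ be the support of $\bb^*$, with $1\le r<p$. The corresponding block $\bC_{11}$ of $\bC$ is assumed invertible. We write $\bP_T$ for the projection onto the span of the columns indexed by $T$, and $\bar\bb$ for the least squares estimator supported on $\AM$.

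We study global minimizers $\tilde\bb$ over $\RB^p$ of
\[
J(\bb)=\frac12\|\by-\bX\bb\|_n^2+\sum_{j=1}^p\Psi(|b_j|).
\]
The KEP penalty is
\[
\Psi(s)=\frac{\eta}{\alpha}\big(\sqrt{1+2\alpha s}-1\big),\qquad \eta,\alpha>0.
\]
The parameter called $\eta_n$ in Section~6 of \citet{KEP} equals $2n\eta$ in this normalization.

In asymptotic statements $p,r,\bX,\bb^*,\eta,\alpha$ may depend on $n$, and $\tilde\bb$ is any measurable choice of minimizer. We say that $\tilde\bb$ has the \emph{oracle property} if
\begin{enumerate}
\item[(O1)] $\Pr\{\sgn(\tilde\bb)=\sgn(\bb^*)\}\to1$;
\item[(O2)] for every deterministic sequence of nonzero $\bu\in\RB^r$,
\[
\frac{\sqrt n\,\bu^T(\tilde\bb_\AM-\bb^*_\AM)}{\sigma(\bu^T\bC_{11}^{-1}\bu)^{1/2}}\overset{d}{\longrightarrow}N(0,1).
\]
\end{enumerate}
These imply that, for every $\delta>0$,
\begin{equation}\label{eq:marginal}
\max_{j\in\AM}\Pr\big(|\tilde b_j-b_j^*|>\delta|b_j^*|\big)\to0.
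\end{equation}
Indeed, apply (O2) to the coordinate attaining the maximum. Then (O1) forces $n|b_j^*|^2/(\bC_{11}^{-1})_{jj}\to\infty$.

We use two design quantities. The smallest sparse eigenvalue of order $m$ is
\[
\phi_m=\min\{\bh^T\bC\bh:\ \|\bh\|_2=1,\ \|\bh\|_0\le m\},
\]
where $m>p$ is allowed. For $0\le q\le1$ and $\xi>0$, with the convention $0^0=0$, let
\[
\kappa_q(r,\xi)=\inf\Big\{\frac{\bh^T\bC\bh}{\|\bh_T\|_2^2}:\ |T|=r,\ \bh_T\ne{\bf 0},\ \sum_{j\notin T}|h_j|^q\le\xi\sum_{j\in T}|h_j|^q\Big\}.
\]
This is the squared restricted eigenvalue of \citet{BRT} when $q=1$. Versions with $q<1$ were used for error bounds by \citet{HuEtAl}. In the infimum we may take $T$ to index the $r$ largest entries in absolute value, and then the constraint for $q$ implies the constraint for $1$. Consequently,
\begin{equation}\label{eq:kappas}
\kappa_1(r,\xi)\le\kappa_q(r,\xi)\le\lambda_{\min}(\bC_{11})\le1,\qquad
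\kappa_0(r,\xi)\ge\phi_{\lfloor(1+\xi)r\rfloor}.
\end{equation}

We ask three questions about the oracle property of the KEP estimator.
\begin{enumerate}
\item[(1)] How small may the sparse eigenvalues be?
\item[(2)] How small may the penalty be relative to the noise?
\item[(3)] For exactly which coefficients does the property hold?
\end{enumerate}

\section{The Threshold of the KEP Function}\label{sec:level}

By a \emph{concave penalty} we mean a continuous, nondecreasing, concave function $\Psi\not\equiv0$ on $[0,\infty)$ that vanishes at $0$ and is differentiable on $(0,\infty)$. Such a function is subadditive, and $\Psi(s)/s$ is nonincreasing. As in \citet{ZhangZhang}, its threshold is
\[
\tau=\inf_{s>0}\Big\{\frac s2+\frac{\Psi(s)}s\Big\}>0.
\]
Zero minimizes $b\mapsto\frac12(z-b)^2+\Psi(|b|)$ if and only if $|z|\le\tau$.

For a global minimizer $\tilde\bb$ of $J$, the vector $\bg=\bX^T(\by-\bX\tilde\bb)/n$ satisfies
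\begin{align}
\tilde b_j=0&\ \Longrightarrow\ |g_j|\le\tau,\label{eq:kkt0}\\
\tilde b_j\ne0&\ \Longrightarrow\ g_j=\sgn(\tilde b_j)\Psi'(|\tilde b_j|)\ \text{ and }\ |g_j|\ge\tau-|\tilde b_j|.\label{eq:kkt1}
\end{align}
To see (\ref{eq:kkt0}), note that moving the $j$th coordinate from $0$ to $b$ changes $J$ by at most $-bg_j+b^2/2+\Psi(|b|)$. The equality in (\ref{eq:kkt1}) is stationarity. The inequality holds because resetting the coordinate to zero cannot decrease $J$, so that $\Psi(|\tilde b_j|)\le|\tilde b_jg_j|+\tilde b_j^2/2$.

For the KEP function we put
\[
a=\frac1{2\alpha},\qquad \mu=\eta\sqrt{2/\alpha},\qquad L_0=\max\{\tau,1/\alpha\},
\]
so that $\Psi(s)=\mu(\sqrt{s+a}-\sqrt a)$. The ratio $\Psi(s)/\sqrt s$ increases to $\mu$.

\begin{proposition}\label{prop:tau}
Let $\Psi$ be the KEP function. If $\eta\alpha\le1$, then $\tau=\eta$. If $\eta\alpha>1$, then
\[
\tau=\frac{(u+1)(3u-1)}{4\alpha},\qquad\text{where $u>1$ solves }u(u+1)^2=4\eta\alpha.
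\]
In both cases $\frac8{27}\tau^2L_0\le\mu^2\le2\tau^2L_0$, and
\begin{equation}\label{eq:slope}
\frac{2}{27}\,\frac{\tau^2L_0}{s+L_0}\le\Psi'(s)^2\le\frac{\tau^2L_0}{2s},\qquad s>0.
\end{equation}
\end{proposition}

\begin{proof}
With $u=\sqrt{1+2\alpha s}$, the function defining $\tau$ is $(u^2-1)/(4\alpha)+2\eta/(u+1)$. It is convex on $u\ge1$, and its derivative has the sign of $u(u+1)^2-4\eta\alpha$. This gives the formulas. In the first case $L_0=1/\alpha$ and $\mu^2=2\tau^2L_0$. In the second case $L_0=\tau$, and $\mu^2/\tau^3=8u^2(u+1)/(3u-1)^3$ decreases from $2$ to $8/27$. Finally, $\Psi'(s)^2=\mu^2/\{4(s+a)\}$ and $a\le L_0$.
\end{proof}

\paragraph{Remarks}
For $\eta\alpha>1$, Section~4.1 of \citet{KEP} gives the cutoff $\{3(\eta\alpha)^{2/3}-1\}/(2\alpha)$. That is the point where a nonzero stationary point first appears. The global minimizer leaves zero later, at $\tau$. For $\alpha=1$ and $\eta=9/2$, the former is about $3.59$ and the latter is $3.75$. The distinction matters for the constants below.

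\section{Sparse Estimation Beyond the $\ell_1$ Cone}\label{sec:sparse}

The results of this section are deterministic. We first show that a restricted eigenvalue on an $\ell_q$ cone gives exact support recovery, even when the penalty is approximately linear near zero. We then find the sparse eigenvalue that this requires.

\subsection{Support Recovery}

We measure the noise by
\[
\nu=\max_{\emptyset\ne T\subseteq\AM^c}\frac{\|(\bP_{\AM\cup T}-\bP_\AM)\by\|_n}{\sqrt{|T|}}.
\]
Replacing $\by$ by $\be$ does not change this quantity.

\begin{theorem}\label{thm:support}
Let $\Psi$ be a concave penalty with threshold $\tau$. Let $0\le q<1$, $\xi>1$, $0<\epsilon<1$ and $0<\kappa\le\kappa_q(r,\xi)$. Suppose that numbers $0<\ell\le L$ satisfy:
\begin{enumerate}
\item[\emph{(P1)}] either $\ell=\epsilon\tau/2$, or $\ell>\epsilon\tau/2$ and $\Psi'(\ell)\ge(1-\epsilon/2)\tau$;
\item[\emph{(P2)}] with $\theta=1-\tau^2/\{2\Psi(L)\}$, we have $(1+\epsilon)\Psi(u)/u^q\le\theta\xi\,\Psi(s)/s^q$ whenever $u\ge s\ge L$.
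\end{enumerate}
There is a constant $c>0$, depending only on $q,\xi,\epsilon$ and $L/\ell$, with the following property. Put $b_0=\min_{j\in\AM}|\bar b_j|/2$ and $\beta^2=\sum_{j\in\AM}\Psi'(|\bar b_j|/2)^2$. If $b_0>0$ and
\begin{equation}\label{eq:hyp}
\nu\le(1-\epsilon)\tau,\qquad \frac{\Psi(b_0)}{b_0^2}\le\frac{c\kappa\tau}{\ell},\qquad \beta^2\le c\kappa\tau^2,
\end{equation}
then every global minimizer satisfies $|\tilde b_j-\bar b_j|\le|\bar b_j|/2$ for $j=1,\dots,p$. In particular, $\sgn(\tilde\bb)=\sgn(\bar\bb)$. Moreover, $\|\bX(\tilde\bb-\bar\bb)\|_n^2\le\beta^2/\kappa$.
\end{theorem}

For the KEP function the constants can be chosen uniformly over all $\eta$ and $\alpha$.

\begin{corollary}\label{cor:kep}
Let $\Psi$ be the KEP function, $\xi>1$, $0<\epsilon<\min\{1,\xi-1\}$ and $0<\kappa\le\kappa_{1/2}(r,\xi)$. There is $c_0=c_0(\xi,\epsilon)>0$ such that, if
\begin{equation}\label{eq:kephyp}
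\nu\le(1-\epsilon)\tau\qquad\text{and}\qquad \bar H:=L_0\sum_{j\in\AM}|\bar b_j|^{-1}\le c_0\kappa,
\end{equation}
then:
\begin{enumerate}
\item[\emph{(i)}] the global minimizer is unique, $\sgn(\tilde\bb)=\sgn(\bar\bb)$, and $\|\bX(\tilde\bb-\bar\bb)\|_n^2\le\tau^2\bar H/\kappa$;
\item[\emph{(ii)}] the map $\by\mapsto\bX\tilde\bb$ is $2$-Lipschitz on the set of responses that satisfy (\ref{eq:kephyp}) and have a given $\sgn(\bar\bb)$.
\end{enumerate}
\end{corollary}

\paragraph{Remarks}
In the usual analysis, a penalty level close to the noise level forces a wide cone. Here $\xi$ and $\nu/\tau$ may both be arbitrarily close to one.

A bound of order $\tau^2$ on the sum of squared slopes cannot be avoided. Take $p=r+1$, $\bC_{11}=\bI$, $C_{pp}=1$ and $C_{jp}=1/(2\sqrt r)$ for $j\le r$, so that $\lambda_{\min}(\bC)=1/2$. Let $\be={\bf 0}$ and $b_j^*=B>0$ on $\AM$. If $\tilde\bb$ has the correct signs, then (\ref{eq:kkt1}) gives $\tilde b_j\le B$ and $g_p\ge\sqrt r\,\Psi'(B)/2$. Hence $r\Psi'(B)^2\le4\tau^2$ by (\ref{eq:kkt0}).

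\subsection{The Sparse Eigenvalue Threshold}

For $t\ge\sqrt3$, let $\phi^*(t)$ be the unique root in $(0,1)$ of
\begin{equation}\label{eq:cubic}
27\,(t-1)^3\,\phi=4\,(1-\phi)^3.
\end{equation}
For $0<t\le\sqrt3$, let $\phi^*(t)=1-(2\sqrt3-3)t$. Both definitions give $3\sqrt3-5$ at $t=\sqrt3$. Thus $\phi^*$ is continuous and decreasing.

\begin{theorem}\label{thm:eigen}
Let $t>0$ and $0<\phi\le1$.
\begin{enumerate}
\item[\emph{(i)}] If $\phi>\phi^*(t)$, there are $\xi>1$, $\kappa>0$ and $m_0$, depending only on $t$ and $\phi$, such that
\[
\phi_m\ge\phi\ \text{ for some }m\ge\max\{tr,m_0\}\quad\Longrightarrow\quad\kappa_{1/2}(r,\xi)\ge\kappa.
\]
\item[\emph{(ii)}] If $\phi<\phi^*(t)$, there is $\delta>0$ such that every large $r$ admits a design with $p=O(r)$, any $n\ge p$, and $\phi_{\lceil tr\rceil}\ge\phi$, for which the following holds. For all $\by$, $\eta$, $\alpha$ and $B>0$, each global KEP minimizer has $|\tilde b_j-B|>\delta B$ for more than $\delta r$ indices $j\in\AM$.
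\end{enumerate}
\end{theorem}

By (\ref{eq:marginal}), on the designs in (ii) the oracle property fails for $\bb^*_\AM=(B,\dots,B)^T$, whatever the signal strength and tuning.

\section{Relationships with the Lasso and MCP}\label{sec:related}

The next result shows that Theorem~\ref{thm:eigen}-(i) covers designs excluded by every condition that makes the lasso consistent for all $r$-sparse signals.

\begin{proposition}\label{prop:lasso}
If $t\ge2$ and $\phi<1/t$, then the conclusion of Theorem~\ref{thm:eigen}-(ii) holds for the lasso penalty $\Psi(s)=\eta s$, on designs with $\kappa_1(r,1)=0$.
\end{proposition}

The interval $\phi^*(t)<\phi<1/t$ is nonempty for all $t\ge2$, because $\phi^*(t)<4/\{27(t-1)^3\}$. Table~\ref{tab:values} gives some values. For a small eigenvalue $\phi$, KEP needs control of subsets of about $0.53\,r\phi^{-1/3}$ features, while the lasso needs at least about $r/\phi$ in the worst case.

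\begin{table}[ht]
\centering
\caption{Levels of the smallest sparse eigenvalue of order $tr$.}\label{tab:values}
\begin{tabular}{l|cccc}\hline
$t$ & 2 & 3 & 5 & 10\\ \hline
Exact threshold for KEP (rounded) & 0.106 & 0.0176 & 0.0023 & 0.0002\\
The lasso can fail below & $1/2$ & $1/3$ & $1/5$ & $1/10$\\ \hline
\end{tabular}
\end{table}

Bounded penalties correspond to $q=0$ in Theorem~\ref{thm:support}. For the MCP of \citet{MCP} we obtain a guarantee of the kind known for the $\ell_0$ penalty, although the thresholding rule is continuous.

\begin{corollary}\label{cor:mcp}
Let $\Psi(s)=\eta\int_0^s(1-\alpha x)_+\,dx$ with $\eta\alpha<1$. Let $0<\epsilon<1$ and $m=\lfloor r+(1+\epsilon)r/(1-\eta\alpha)\rfloor$, and suppose that $\phi_m>0$. There is $K=K(\epsilon,\eta\alpha)$ such that every global minimizer equals $\bar\bb$ whenever
\[
\nu\le(1-\epsilon)\eta\qquad\text{and}\qquad\min_{j\in\AM}|\bar b_j|\ge K\eta/\sqrt{\phi_m}.
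\]
\end{corollary}

\begin{proof}
Here $\tau=\eta$. Take $q=0$, $\ell=\epsilon\eta/2$ and $L=1/\alpha$. Then $\theta=1-\eta\alpha$, and (P2) holds with $\xi=(1+\epsilon)/\theta$. By (\ref{eq:kappas}) we may take $\kappa=\phi_m$. For large $K$ we have $b_0\ge L$, so $\beta=0$ and $\Psi(b_0)/b_0^2\le2\phi_m/(\eta\alpha K^2)$. Thus (\ref{eq:hyp}) holds, and Theorem~\ref{thm:support} gives $\tilde\bb=\bar\bb$.
\end{proof}

\section{Asymptotic Properties}\label{sec:asymp}

We return to the KEP function and consider the following conditions.
\begin{enumerate}
\item[(A1)] There are constants $\xi>1$ and $\kappa>0$ such that $\kappa_{1/2}(r,\xi)\ge\kappa$ for all large $n$.
\item[(A2)] One of the following holds:
\begin{enumerate}
\item[(a)] $\EB\exp(xe_1)\le\exp(\sigma_0^2x^2/2)$ for all real $x$, $p-r\to\infty$, and
\[
\liminf_{n\to\infty}\frac{n\tau^2}{2\sigma_0^2\log(p-r)}>1;
\]
\item[(b)] $n\tau^2/(p-r)\to\infty$.
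\end{enumerate}
\item[(A3)] The errors are Gaussian, or $\max_i(\bP_\AM)_{ii}\to0$.
\end{enumerate}
Condition (A1) follows from the usual restricted eigenvalue condition by (\ref{eq:kappas}). By Theorem~\ref{thm:eigen} it also holds if, for a fixed $t>0$ and a sequence $m\to\infty$ with $m\ge tr$,
\[
\liminf_{n\to\infty}\phi_m>\phi^*(t).
\]
Alternative (b) of (A2) needs only a finite variance. Condition (A3) serves only to make $\bar\bb$ asymptotically normal. Our main result is the following.

\begin{theorem}\label{thm:main}
Assume \emph{(A1)--(A3)}. The following statements are equivalent:
\begin{enumerate}
\item[\emph{(1)}] The oracle property holds for $\bb^*$, and for every sequence obtained from $\bb^*$ by changing signs of coordinates.
\item[\emph{(2)}] $\displaystyle n\eta^2\sum_{j\in\AM}\frac1{1+2\alpha|b_j^*|}\to0$.
\end{enumerate}
Under \emph{(2)}, the minimizer is unique with probability tending to one, and $\|\bX(\tilde\bb-\bar\bb)\|_2\overset{p}{\to}0$. If $\lambda_{\max}(\bC_{11})$ is bounded, the oracle property for $\bb^*$ alone implies \emph{(2)}. Neither implication leading to \emph{(2)} requires \emph{(A1)--(A3)}.
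\end{theorem}

Put $H=L_0\sum_{j\in\AM}|b_j^*|^{-1}$. The proof shows that (2) is equivalent to $n\tau^2H\to0$ under (A2), and that (O1) already holds when $H$ stays below a small constant.

For example, take Gaussian errors, $p-r\to\infty$, $\eta=\sigma\sqrt{3\log p/n}$ and $\alpha=1/(2\eta)$. The thresholding rule is then continuous, and (2) becomes
\[
\sum_{j\in\AM}|b_j^*|^{-1}=o\big(\sqrt n/(\log p)^{3/2}\big).
\]
Since $L_0\ge\tau$ always, no discontinuous KEP rule with the same threshold leads to a weaker requirement. Thus continuity of the rule costs nothing as far as the oracle property is concerned.

Theorem~\ref{thm:eigen}-(ii) shows that $\phi^*(t)$ cannot be lowered. We next consider the constant in (A2).

\begin{proposition}\label{prop:tuning}
Suppose that the errors are Gaussian, $p-r\to\infty$, and $\phi_{r+2}\ge\phi$ for a constant $\phi>0$. If
\[
\limsup_{n\to\infty}\frac{n\tau^2}{2\sigma^2\log(p-r)}<\phi,
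\]
then, with probability tending to one, every global minimizer selects a feature outside $\AM$.
\end{proposition}

Hence, for Gaussian errors, the constant in (A2)(a) is exact for every sequence of designs with $\phi_{r+2}\to1$. Finally, in the fixed-dimensional setting of \citet{KEP} we obtain a complete description.

\begin{corollary}\label{cor:fixed}
Let $p$ and $\bb^*$ be fixed. Let the rows of $\bX$ be the first $n$ terms of a fixed sequence, and let $\bC$ converge to a positive definite matrix, with no restriction on its diagonal. Then the KEP estimator has the oracle property if and only if
\[
n\eta^2\to\infty,\qquad n^{3/2}\eta^2/\alpha\to\infty\qquad\text{and}\qquad n\eta^2/\alpha\to0.
\]
\end{corollary}

When $\alpha$ has order $\sqrt n$, these are the sufficient conditions of \citet{KEP}. They also allow $\eta=n^{-2/5}$ and $\alpha=n^{3/10}$. Then $\eta\alpha\to0$, and $J$ is strictly convex for large $n$.

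\section{Conclusion}\label{sec:conclusion}

We have extended the oracle property of the KEP estimator from fixed dimension to $p\gg n$, including designs on which the lasso fails. The sparse eigenvalue threshold and the tuning constant are optimal, and the condition on the coefficients is necessary and sufficient.

The results have limits. They concern global minimizers, and we do not claim an efficient algorithm under (A1). The optimality of $\phi^*(t)$ is a worst-case statement as $r\to\infty$, and the case $\phi=\phi^*(t)$ is not decided. Under an irrepresentable condition, a nearly linear penalty can recover the signs of weaker signals than Corollary~\ref{cor:kep} allows, although by Theorem~\ref{thm:main} it does not escape condition (2) for the oracle property.

\appendix

\section{The Proof of Theorem~\ref{thm:support}}

Define
\[
\Lambda=(\xi/\epsilon)^{1/(1-q)}L,\qquad K=\frac8{\epsilon^3}+\frac{4\xi\Lambda^2}{\epsilon\ell^2},\qquad c=\frac{\epsilon}{10K}.
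\]
Then $c\le\epsilon^4/80$ and $c\le\ell^2/(40\Lambda^2)$. Taking $u=s$ in (P2) gives $1/\xi<\theta<1$. Condition (P1) implies
\begin{equation}\label{eq:linear}
\Psi(s)\ge\tau s/2\qquad\text{for }0\le s\le\ell.
\end{equation}
In its first case this follows from $\Psi(s)\ge\tau s-s^2/2$, and in its second case from concavity. Hence $\Psi(\Lambda)/\Lambda^2\ge\tau\ell/(2\Lambda^2)>c\kappa\tau/\ell$. Since $\Psi(s)/s^2$ is decreasing, (\ref{eq:hyp}) gives $b_0>\Lambda$.

Let $\bh=\tilde\bb-\bar\bb$, $D=\|\bX\bh\|_n$, $\bz=\bX^T(\by-\bX\bar\bb)/n$ and
\[
\Delta=\sum_{j\in\AM}\big\{\Psi(|\bar b_j|)-\Psi(|\bar b_j+h_j|)\big\}.
\]
The \emph{rounding of $\bh$ at level $x>0$} is the following random vector $\bv$. If $j\in\AM$ or $|h_j|\ge x$, put $v_j=h_j$. For the other $j$, independently, put $v_j=x\,\sgn(h_j)$ with probability $|h_j|/x$, and $v_j=0$ otherwise. Since $C_{jj}\le1$,
\begin{equation}\label{eq:round}
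\EB\bv=\bh,\qquad \EB\|\bX\bv\|_n^2\le D^2+\sum_{j\notin\AM}|h_j|\,(x-|h_j|)_+.
\end{equation}

\paragraph{Step 1: the noise.}
Let $\bv$ be any vector, and let $T$ be its support outside $\AM$. Then $\bz^T\bv=\by^T(\bP_{\AM\cup T}-\bP_\AM)\bX\bv/n$, so
\begin{equation}\label{eq:noise}
|\bz^T\bv|\le\nu\sqrt{|T|}\,\|\bX\bv\|_n\le\frac{1-\epsilon}2\big(\|\bX\bv\|_n^2+\tau^2|T|\big).
\end{equation}
Apply this to the rounding at level $\tau$ and take expectations. By (\ref{eq:round}),
\[
\bz^T\bh\le(1-\epsilon)\Big\{\frac{D^2}2+\sum_{j\notin\AM}M(|h_j|)\Big\},
\]
where $M(s)=\tau s-s^2/2$ for $s\le\tau$ and $M(s)=\tau^2/2$ for $s\ge\tau$. The definition of $\tau$ and the monotonicity of $\Psi$ give $M\le\Psi$. Therefore
\[
R:=\Psi-(1-\epsilon)M\ge\max\{\epsilon\Psi,\ \Psi-\tau^2/2\},
\]
and $J(\tilde\bb)\le J(\bar\bb)$ yields
\begin{equation}\label{eq:basic}
\frac\epsilon2D^2+\sum_{j\notin\AM}R(|h_j|)\le\Delta.
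\end{equation}
If $\Delta=0$, then $\bh_{\AM^c}={\bf 0}$ and $D=0$, so $\bh={\bf 0}$ and we are done. Assume that $\Delta>0$.

\paragraph{Step 2: a common comparison function.}
Let $\Psi_0(s)=\min\{\Psi(s),\,s\Psi(\Lambda)/\Lambda\}$. This function is linear on $[0,\Lambda]$ and equals $\Psi$ beyond $\Lambda$. For $s\ge L$ we have $R(s)\ge\theta\Psi(s)$. For $s<L$ we have $R(s)\ge\epsilon s\Psi(L)/L$, and (P2) gives
\[
\frac{\Psi(\Lambda)}\Lambda\le\xi\Big(\frac L\Lambda\Big)^{1-q}\frac{\Psi(L)}L=\epsilon\,\frac{\Psi(L)}L.
\]
Thus $R\ge\theta\Psi_0$ everywhere.

The $j$th term of $\Delta$ is at most $\Psi(|h_j|)$ by subadditivity, and at most $|h_j|\Psi(|\bar b_j|)/|\bar b_j|$ by concavity. Since $|\bar b_j|>\Lambda$, it is at most $\Psi_0(|h_j|)$. Consequently,
\begin{equation}\label{eq:sandwich}
\theta\sum_{j\notin\AM}\Psi_0(|h_j|)\le\Delta\le\sum_{j\in\AM}\Psi_0(|h_j|).
\end{equation}

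\paragraph{Step 3: rounding into the $\ell_q$ cone.}
Let $\bv$ be the rounding at level $\Lambda$. Put $Y_1=\sum_{j\notin\AM}\Psi(|v_j|)$ and $Y_2=\|\bX\bv\|_n^2$. Then $\EB Y_1=\sum_{j\notin\AM}\Psi_0(|h_j|)\le\Delta/\theta$. By (\ref{eq:linear}), (\ref{eq:round}), (\ref{eq:basic}) and $\ell\ge\epsilon\tau/2$,
\[
\EB Y_2\le\frac{2\Delta}\epsilon+\frac{\Lambda^2}{\Psi(\Lambda)}\,\frac\Delta\theta\le A\Delta,\qquad\text{where }A=\frac{\epsilon K\ell}{2\tau}.
\]
So there is a realization with $\theta Y_1+\epsilon Y_2/A\le(1+\epsilon)\Delta$. We fix it. It satisfies $\theta Y_1\le(1+\epsilon)\Delta$ and $Y_2\le K\ell\Delta/\tau$.

Let $w(s)=\Psi(\max\{s,\Lambda\})/\max\{s,\Lambda\}^q$ and $F(s)=s^qw(s)$. The function $F$ is nondecreasing, dominates $\Psi_0$, and equals $\Psi$ on $\{0\}\cup[\Lambda,\infty)$. By (\ref{eq:sandwich}),
\[
\theta\sum_{j\notin T}F(|v_j|)\le(1+\epsilon)\sum_{j\in T}F(|v_j|)
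\]
holds for $T=\AM$. By monotonicity it also holds for a set $T$ indexing the $r$ largest $|v_j|$, which we now use. Put $W=\max_{i\in T}w(|v_i|)>0$. By (P2), $\theta w(|v_j|)\ge(1+\epsilon)W/\xi$ for all $j\notin T$. It follows that $\sum_{j\notin T}|v_j|^q\le\xi\sum_{j\in T}|v_j|^q$. Since $\bv_\AM=\bh_\AM$, we obtain
\begin{equation}\label{eq:curv}
\kappa\|\bh_\AM\|_2^2\le\kappa\|\bv_T\|_2^2\le Y_2\le K\ell\Delta/\tau.
\end{equation}

\paragraph{Step 4: localization.}
If $|h_j|\le|\bar b_j|/2$, the $j$th term of $\Delta$ is at most $\Psi'(|\bar b_j|/2)|h_j|$. Otherwise it is at most $\Psi(|h_j|)\le h_j^2\Psi(b_0)/b_0^2$. By (\ref{eq:hyp}) and (\ref{eq:curv}),
\[
\Delta\le\beta\|\bh_\AM\|_2+cK\Delta,\qquad\text{so}\qquad\Delta\le2\beta\|\bh_\AM\|_2.
\]
Squaring and using (\ref{eq:curv}) again gives $\Delta\le4cK\tau\ell<\epsilon\tau\ell/2\le\epsilon\Psi(\ell)$. Since $R\ge\epsilon\Psi$, (\ref{eq:basic}) shows that $|h_j|<\ell$ for all $j\notin\AM$.

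By (\ref{eq:kappas}) and $C_{jj}\le1$, we have $\sqrt\kappa\,\|\bh_\AM\|_2\le D+\|\bh_{\AM^c}\|_1$. Now (\ref{eq:linear}) and (\ref{eq:basic}) give
\[
\frac\epsilon2D^2+\frac{\epsilon\tau}2\|\bh_{\AM^c}\|_1\le2\beta\|\bh_\AM\|_2\le2\sqrt c\,\tau\big(D+\|\bh_{\AM^c}\|_1\big).
\]
Because $2\sqrt c<\epsilon^2/4$, we conclude that $D<\epsilon\tau/2$.

\paragraph{Step 5: exact recovery.}
For $j\notin\AM$, the first inequality in (\ref{eq:noise}) gives $|z_j|\le\nu$. Since $\bg=\bz-\bC\bh$, we get $|g_j|\le\nu+D<(1-\epsilon/2)\tau$. If $h_j\ne0$, then (\ref{eq:kkt1}) and (P1) would give
\[
|g_j|\ge\max\{\Psi'(\ell),\ \tau-\ell\}\ge(1-\epsilon/2)\tau.
\]
Hence $\bh_{\AM^c}={\bf 0}$, and $\|\bh\|_2\le D/\sqrt\kappa<\ell/\sqrt\kappa$. On the other hand,
\[
b_0^2\ge\frac{\Psi(b_0)\ell}{c\kappa\tau}\ge\frac{\ell^2}{2c\kappa}\ge\frac{\ell^2}\kappa.
\]
So $|h_j|\le|\bar b_j|/2$ on $\AM$. Finally, $\bz_\AM={\bf 0}$ gives $\bC_{11}\bh_\AM=-\bg_\AM$, and (\ref{eq:kkt1}) gives $\|\bg_\AM\|_2\le\beta$. Thus $D^2=\bg_\AM^T\bC_{11}^{-1}\bg_\AM\le\beta^2/\kappa$. \qed

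\section{The Proof of Corollary~\ref{cor:kep}}

A minimizer exists because the penalty is coercive. We apply Theorem~\ref{thm:support} with $q=1/2$, $\ell=\epsilon L_0/2$ and $L=k^2L_0$, where $k>2$ is chosen below. If $\eta\alpha\ge1$, then $\ell=\epsilon\tau/2$. Otherwise $\ell>\epsilon\tau/2$ and $\Psi'(\ell)=\tau(1+\epsilon)^{-1/2}\ge(1-\epsilon/2)\tau$. So (P1) holds.

For $s\ge L$ we have $(1-1/k)\mu\le\Psi(s)/\sqrt s\le\mu$. Proposition~\ref{prop:tau} gives $\Psi(L)\ge(k-1)\tau^2/2$, so $\theta\ge1-1/(k-1)$. Since $1+\epsilon<\xi$, (P2) holds for a large $k=k(\xi,\epsilon)$.

By (\ref{eq:slope}), $\beta^2\le\tau^2\bar H$. Also $b_0\ge L_0/(2\bar H)$, and therefore
\[
\Psi(b_0)/b_0^2\le\mu b_0^{-3/2}\le4\bar H^{3/2}\tau/L_0.
\]
Thus (\ref{eq:hyp}) holds for a small $c_0\le1/2$. This proves (i), apart from uniqueness.

Every minimizer has $|\tilde b_j|\ge L_0/(2c_0\kappa)$ on $\AM$. For $s\ge L_0/(2c_0\kappa)$,
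\[
|\Psi''(s)|\le\tfrac14\mu s^{-3/2}\le(c_0\kappa)^{3/2}\le\kappa/2.
\]
Let $\by,\by'$ be as in (ii), let $\tilde\bb,\tilde\bb'$ be corresponding minimizers, and put $\bu=\tilde\bb-\tilde\bb'$. Subtracting their stationarity equations on $\AM$ and multiplying by $\bu$ gives
\[
\|\bX\bu\|_n^2-\frac\kappa2\|\bu\|_2^2\le\|\by-\by'\|_n\|\bX\bu\|_n.
\]
As $\kappa\|\bu\|_2^2\le\|\bX\bu\|_n^2$, this proves (ii). Taking $\by'=\by$ proves uniqueness. \qed

\section{The Proofs of Theorem~\ref{thm:eigen} and Proposition~\ref{prop:lasso}}

In the first two lemmas, sums run over the support of $\bh$.

\begin{lemma}\label{lem:transfer}
Let $\pi_j\in(0,1]$ and $k=\sum_j\pi_j<m$. If $\psi\le\phi_m\{1-k/(m-k)^2\}$, then
\[
\bh^T\bC\bh\ge\sum_jh_j^2\Big(1-\frac{1-\psi}{\pi_j}\Big).
\]
\end{lemma}

\begin{proof}
Let $I_j$ be independent Bernoulli variables with means $\pi_j$, and put $v_j=h_jI_j/\pi_j$. Then $\EB\,\bv^T\bC\bv\le\bh^T\bC\bh+\sum_jh_j^2(1/\pi_j-1)$. On the other hand,
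\[
\bv^T\bC\bv\ge\phi_m\sum_jv_j^2\,{\bf 1}\Big\{\sum_{i\ne j}I_i<m\Big\},
\]
because the right side vanishes when $\|\bv\|_0>m$. The $j$th indicator is independent of $v_j$. By Chebyshev's inequality its mean is at least $1-k/(m-k)^2$. So $\EB\,\bv^T\bC\bv\ge\psi\sum_jh_j^2/\pi_j$.
\end{proof}

\begin{lemma}\label{lem:weights}
Let $|T|=r$, $\sum_{j\notin T}|h_j|^{1/2}\le\xi\sum_{j\in T}|h_j|^{1/2}$, $d>0$ and $0\le\psi\le1$. There are $\pi_j\in(0,1]$ with $\sum_j\pi_j\le(1+d)r$ such that
\[
\sum_jh_j^2\Big(1-\frac{1-\psi}{\pi_j}\Big)\ge\Big\{\psi-\frac{4\xi^4(1-\psi)^3}{27d^3}\Big\}\|\bh_T\|_2^2.
\]
\end{lemma}

\begin{proof}
If $\|\bh_{T^c}\|_0\le dr$, take all $\pi_j=1$. Otherwise put $\pi_j=1$ on $T$ and $\pi_j=\min\{1,|h_j|/x\}$ off $T$, where $x>0$ is chosen so that $\sum_{j\notin T}\pi_j=dr$. For $j\notin T$, the $j$th summand is at least $x^2\{\pi_j^2-(1-\psi)\pi_j\}$, with equality when $\pi_j<1$. With $w=\sum_{j\notin T}\pi_j^2/(dr)$, the whole sum is therefore at least
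\[
\psi\|\bh_T\|_2^2-x^2dr\,(1-\psi-w)_+.
\]
H\"older's inequality gives $\sum_{j\notin T}\pi_j^{1/2}\ge dr/\sqrt w$. Hence
\[
\sqrt x\,\frac{dr}{\sqrt w}\le\sum_{j\notin T}|h_j|^{1/2}\le\xi r^{3/4}\|\bh_T\|_2^{1/2},
\]
that is, $x^2dr\le\xi^4w^2d^{-3}\|\bh_T\|_2^2$. It remains to note that $w^2(1-\psi-w)_+\le4(1-\psi)^3/27$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:eigen}-(i)]
Choose $0<t_1<t$ and $\phi'<\phi$ with $\phi'>\phi^*(t_1)$. Put $t_2=\max\{t_1,\sqrt3\}$, and define $\psi$ by $1-\psi=(1-\phi')t_2/t_1$. The ratio $\{1-\phi^*(x)\}/x$ is constant on $(0,\sqrt3]$, so $\phi^*(t_2)<\psi<1$. By (\ref{eq:cubic}) there is $\xi>1$ such that
\[
\kappa:=\psi-\frac{4\xi^4(1-\psi)^3}{27(t_2-1)^3}>0.
\]
Given $\bh$ and $T$ as in the definition of $\kappa_{1/2}(r,\xi)$, take $\pi_j$ from Lemma~\ref{lem:weights} with $d=t_2-1$. The numbers $\pi_jt_1/t_2$ have sum $k\le t_1r\le mt_1/t$. Thus $k/(m-k)^2=O(1/m)$, with a constant depending only on $t_1/t$. For $m\ge m_0$, Lemma~\ref{lem:transfer} applies to these numbers with $\phi'$ in place of $\psi$. It gives
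\[
\bh^T\bC\bh\ge\sum_jh_j^2\Big(1-\frac{1-\psi}{\pi_j}\Big)\ge\kappa\|\bh_T\|_2^2.\qedhere
\]
\end{proof}

The next lemma supplies both families of counterexamples.

\begin{lemma}\label{lem:design}
Fix $t,N,x>0$ and $0<\rho\le1$, with $t\ge1$ or $\rho=1$. Let $p=r+\lfloor Nr\rfloor$, and let $\bh$ equal $1$ on $\AM$ and $x$ on $\AM^c$. For large $r$ there is a positive semidefinite $\bC$ with $C_{jj}\le1$, whose kernel is spanned by $\bh$, such that
\begin{equation}\label{eq:designbound}
\phi_{\lceil tr\rceil}\ge1-\frac{(1+Nx^2)\{1+\rho^2(t-1)\}}{(1+N\rho x)^2}-o(1)\qquad(r\to\infty).
\end{equation}
\end{lemma}

\begin{proof}
Let $\bu$ be a unit vector that is orthogonal to $\bh$ and constant on each of $\AM$ and $\AM^c$. Put
\[
\bC_0=\bI-\bh\bh^T/\|\bh\|_2^2+\sqrt r\,\bu\bu^T.
\]
Its diagonal entries are $1+O(r^{-1/2})$. We obtain $\bC$ by dividing by the largest of them, so it suffices to prove (\ref{eq:designbound}) for $\bC_0$.

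Let $\bv$ be a unit vector with at most $\lceil tr\rceil$ nonzero entries. We may assume that $\bv^T\bC_0\bv\le1$, and then $|\bu^T\bv|\le r^{-1/4}$. Let $\bw$ equal $1$ on $\AM$ and $\rho$ on $\AM^c$. The Cauchy--Schwarz inequality gives $(\bw^T\bv)^2\le r\{1+\rho^2(t-1)\}+1$. Since $\bw$ lies in the span of $\bh$ and $\bu$,
\[
\bw^T\bv=\frac{(\bw^T\bh)(\bh^T\bv)}{\|\bh\|_2^2}+O(r^{1/4}).
\]
Moreover, $\|\bh\|_2^2/r\to1+Nx^2$ and $\bw^T\bh/r\to1+N\rho x$. So $(\bh^T\bv)^2/\|\bh\|_2^2$ is at most the fraction in (\ref{eq:designbound}) plus $o(1)$, uniformly in $\bv$. The claim follows from $\bv^T\bC_0\bv\ge1-(\bh^T\bv)^2/\|\bh\|_2^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:eigen}-(ii)]
First let $t\ge\sqrt3$, write $f=\phi^*(t)$, and take
\[
N=(2f)^{-1/3}>1,\qquad x=N^{-2},\qquad\rho=\frac1{N(t-1)}.
\]
The number $\rho$ decreases with $t$ and equals $1$ at $t=\sqrt3$. Equation (\ref{eq:cubic}) says that $t-1=\frac23(1-f)N$. Therefore
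\[
Nx^2=2f,\qquad\rho^2(t-1)=N\rho x=\frac{3f}{1-f},
\]
and the right side of (\ref{eq:designbound}) tends to $f$. For $t<\sqrt3$ we use the values of $N,x,\rho$ belonging to $\sqrt3$. The fraction in (\ref{eq:designbound}) is then proportional to $t$, so the limit is again $\phi^*(t)$. In both cases we now decrease $x$ slightly, so that $N\sqrt x<1$ while the limit stays above $\phi$. The resulting $\bC$ is the Gram matrix of a design for any $n\ge p$.

Let $0<\delta<1/4$, and suppose that a vector $\bb$ has $|b_j-B|>\delta B$ for at most $\delta r$ indices in $\AM$. The vectors $\bb$ and $\bb-B\bh$ have the same fit. We compare their penalties using subadditivity and the inequality $\Psi(sB)\le\sqrt s\,\Psi(B)$ for $0\le s\le1$. The difference $\Psi(|b_j|)-\Psi(|b_j-Bh_j|)$ is at least $-\Psi(B)$ at the exceptional indices. It is at least $(1-2\sqrt\delta)\Psi(B)$ on the rest of $\AM$, and at least $-\Psi(xB)$ on $\AM^c$. Hence
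\[
J(\bb)-J(\bb-B\bh)\ge r\Psi(B)\big(1-2\sqrt\delta-2\delta-N\sqrt x\big).
\]
This is positive for a small $\delta$ depending only on $N$ and $x$. So $\bb$ is not a minimizer.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lasso}]
Take $\rho=1/(t-1)$ and $x=1/N$ in Lemma~\ref{lem:design}. The limit in (\ref{eq:designbound}) is $1-(1+1/N)(t-1)/t$, which exceeds $\phi$ for large $N$. Decrease $x$ slightly, so that $Nx<1$. The null vector $\bh$ shows that $\kappa_1(r,1)=0$. Since $\Psi(xB)=x\Psi(B)$ for the lasso, the preceding comparison applies with $Nx$ in place of $N\sqrt x$.
\end{proof}

\section{The Proof of Theorem~\ref{thm:main}}

The quantity in (2) is $n\sum_{j\in\AM}\Psi'(|b_j^*|)^2$.

\paragraph{Sufficiency.}
We first show that $\Pr\{\nu>(1-\epsilon)\tau\}\to0$ for a small fixed $\epsilon<\min\{1,\xi-1\}$. Under (A2)(b) this follows from Markov's inequality, because
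\[
n\,\EB\nu^2\le\EB\|(\bP_{\{1,\dots,p\}}-\bP_\AM)\be\|_2^2\le\sigma^2(p-r).
\]
Under (A2)(a), let $\bP$ be a projection of rank at most $k$, let $\bw$ be an independent standard normal vector, and let $0<\zeta<1$. Then
\[
\EB\exp\Big(\frac{\zeta\|\bP\be\|_2^2}{2\sigma_0^2}\Big)=\EB\exp\Big(\frac{\sqrt\zeta\,\bw^T\bP\be}{\sigma_0}\Big)\le\EB\exp\Big(\frac{\zeta\|\bP\bw\|_2^2}2\Big)\le(1-\zeta)^{-k/2}.
\]
Choose $\epsilon$ and $1-\zeta$ so small that $\zeta n(1-\epsilon)^2\tau^2\ge2\sigma_0^2(1+\epsilon)\log(p-r)$ for large $n$. There are at most $(p-r)^k$ sets $T\subseteq\AM^c$ of size $k$. Markov's inequality and a union bound give
\[
\Pr\{\nu>(1-\epsilon)\tau\}\le\sum_{k\ge1}\big\{(1-\zeta)^{-1/2}(p-r)^{-\epsilon}\big\}^k\to0.
\]

In both cases $n\tau^2\to\infty$. By (\ref{eq:slope}), condition (2) implies $n\tau^2\sum_{j\in\AM}L_0/(|b_j^*|+L_0)\to0$. Then $\min_{j\in\AM}|b_j^*|/L_0\to\infty$, and so $n\tau^2H\to0$. Conversely, $n\tau^2H\to0$ implies (2) by the upper bound in (\ref{eq:slope}).

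Each $\bar b_j$ has variance at most $\sigma^2/(n\kappa)$, and $L_0\ge\tau$. Hence, whenever $H$ is bounded,
\[
\Pr\big\{|\bar b_j-b_j^*|>|b_j^*|/2\text{ for some }j\in\AM\big\}\le\frac{4\sigma^2}{n\kappa}\sum_{j\in\AM}|b_j^*|^{-2}\le\frac{4\sigma^2H^2}{\kappa n\tau^2}\to0.
\]
Outside this event, $\sgn(\bar\bb)=\sgn(\bb^*)$ and $\bar H\le2H$. As soon as $H\le c_0\kappa/2$, Corollary~\ref{cor:kep} gives (O1). It also gives, with probability tending to one, uniqueness and
\[
\|\bX(\tilde\bb-\bar\bb)\|_2^2\le2n\tau^2H/\kappa,
\]
which tends to zero under (2).

On this event, replacing $\tilde\bb$ by $\bar\bb$ changes the statistic in (O2) by at most $\|\bX(\tilde\bb-\bar\bb)\|_2/\sigma$. The statistic for $\bar\bb$ is $\bv^T\be/\sigma$, where $\bv$ is a unit vector in the range of $\bP_\AM$. It is standard normal for Gaussian errors. Otherwise $\max_iv_i^2\le\max_i(\bP_\AM)_{ii}\to0$, and Lindeberg's theorem applies. This proves (O2). Since (2) does not depend on the signs, (1) follows.

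\paragraph{Necessity.}
Define $\bg^*\in\RB^r$ by $g_j^*=\sgn(b_j^*)\Psi'(|b_j^*|)$. The average of $\bg^{*T}\bC_{11}\bg^*$ over all sign patterns is at most $\|\bg^*\|_2^2$. Under (1) we may therefore choose the signs so that
\[
\bg^{*T}\bC_{11}\bg^*\le K^2\|\bg^*\|_2^2
\]
with $K=1$. If $\lambda_{\max}(\bC_{11})$ is bounded, this holds for the given signs with some constant $K$.

Take $\bu=\bC_{11}\bg^*$. Let $V_n$ and $Z_n$ be the statistics in (O2) formed with $\tilde\bb$ and $\bar\bb$, respectively. On the event in (O1) we have $\bC_{11}(\bar\bb_\AM-\tilde\bb_\AM)=\bg_\AM$. By (\ref{eq:kkt1}),
\[
Z_n-V_n\ge\frac{\sqrt n}{\sigma K\|\bg^*\|_2}\sum_{j\in\AM}\Psi'(|b_j^*|)\Psi'(|\tilde b_j|).
\]
By (\ref{eq:marginal}) and Markov's inequality, the indices with $|\tilde b_j|>2|b_j^*|$ carry a fraction $o_p(1)$ of $\|\bg^*\|_2^2$. Also $\Psi'(2s)\ge\Psi'(s)/\sqrt2$. Thus, with probability tending to one,
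\[
Z_n-V_n\ge\sqrt n\,\|\bg^*\|_2/(2\sigma K).
\]
Suppose that (2) fails. The pair $(Z_n,V_n)$ is tight, so along a subsequence it converges in distribution to some $(Z,V)$ with $Z\ge V+w$ for a constant $w>0$. But $\EB V=0$ by (O2). Also $\EB Z=0$, since the $Z_n$ have mean zero and variance one and are therefore uniformly integrable. This is a contradiction. \qed

\section{The Proofs of Proposition~\ref{prop:tuning} and Corollary~\ref{cor:fixed}}

As before, let $\bz=\bX^T(\bI-\bP_\AM)\be/n$, so that $\bg=\bz-\bC(\tilde\bb-\bar\bb)$.

\begin{proof}[Proof of Proposition~\ref{prop:tuning}]
Consider the finite convex function
\[
\bu\mapsto\max_{\bb\in\RB^r}\Big\{\bu^T\bb-\frac12\bb^T\bC_{11}\bb-\sum_{j=1}^r\Psi(|b_j|)\Big\}.
\]
Each maximizer is a subgradient, so the maximizer is unique for almost every $\bu$. The vector $\bu=(\bX^T\by)_\AM/n$ has a density. Hence $J$ almost surely has a unique minimizer $\check\bb$ among vectors supported in $\AM$. It is a function of $\bP_\AM\by$, and is therefore independent of $\bz$.

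If some global minimizer is supported in $\AM$, then it equals $\check\bb$, and (\ref{eq:kkt0}) gives $\|\{\bz-\bC(\check\bb-\bar\bb)\}_{\AM^c}\|_\infty\le\tau$. Anderson's inequality states that translating a symmetric convex set cannot increase its probability under a centered Gaussian law. Conditioning on $\check\bb$, we see that this event has probability at most $\Pr(\max_{j\notin\AM}z_j\le\tau)$.

Put $Z_j=\sqrt n\,z_j/\sigma$, and let $\bx_{\cdot j}$ be the $j$th column of $\bX$. For distinct $i,j\notin\AM$,
\[
\EB(Z_i-Z_j)^2=\|(\bI-\bP_\AM)(\bx_{\cdot i}-\bx_{\cdot j})\|_n^2\ge2\phi_{r+2}\ge2\phi.
\]
By the Sudakov--Fernique inequality, a centered Gaussian vector with larger mean square increments has a larger expected maximum. Comparison with independent $N(0,\phi)$ variables gives
\[
\EB\max_{j\notin\AM}Z_j\ge\{1-o(1)\}\sqrt{2\phi\log(p-r)}.
\]
The Gaussian Poincar\'e inequality bounds the variance of the maximum by $\max_j\EB Z_j^2\le1$. Chebyshev's inequality completes the proof.
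\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:fixed}]
For a constant $k>0$, replacing $(\bX,\bb,\eta,\alpha)$ by $(\bX/k,k\bb,\eta/k,\alpha/k)$ changes neither $J$ nor the three conditions. So we may assume that $C_{jj}\le1$. Condition (A1) holds because $\lambda_{\min}(\bC)$ is bounded away from zero. Convergence of the trace of $\bC$ implies that the rows satisfy $\max_{i\le n}\|\bx_i\|_2^2/n\to0$, which gives (A3).

By Proposition~\ref{prop:tau}, $\tau$ is within constant factors of $\min\{\eta,(\eta^2/\alpha)^{1/3}\}$. The first two conditions are thus equivalent to $n\tau^2\to\infty$, which is (A2)(b). Given these, the third is equivalent to condition (2) of Theorem~\ref{thm:main}. This proves sufficiency.

Conversely, assume the oracle property. Theorem~\ref{thm:main} gives (2), so it remains to prove that $n\tau^2\to\infty$. With probability tending to one, $\Psi'(|\tilde b_j|)\le\sqrt2\,\Psi'(|b_j^*|)$ for all $j\in\AM$. By (\ref{eq:kkt1}) and (2), $\tilde\bb-\bar\bb=o_p(n^{-1/2})$. Now (\ref{eq:kkt0}) gives $\sqrt n\,|z_p|\le\sqrt n\,\tau+o_p(1)$ with probability tending to one. By Lindeberg's theorem, $\sqrt n\,z_p$ has a nondegenerate normal limit. Hence $\sqrt n\,\tau\to\infty$.
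\end{proof}

\end{document}
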